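\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\begin{document}
\title{Sharp Throughput--Delay Asymptotics for Synchronous and Asynchronous Gaussian Random Access without Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider feedback-free random access over the real Gaussian channel without fading. Packets with a common size and energy limit arrive as a unit-rate Poisson process. Each must be transmitted within $K$ time units of its arrival and decoded within $T\ge K$ time units. The codeword length tends to infinity first, and then $K\to\infty$, with the signal-to-noise ratio bounded away from zero. We show that, over all codes and receivers that lose at most half of the packets, the smallest fraction of the sum capacity that must be given up is asymptotic to
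\[
\max\left\{\frac{\sigma^2}{2B}\,\frac{\ln K}{K},\ \sigma\sqrt{\frac{\ln T}{T}}\right\},
\]
where $\sigma$ and $B$ are explicit functions of the signal-to-noise ratio. We also obtain the corresponding formula for any stricter packet loss requirement of the form $e^{-o(K)}$. Synchronous transmission in slots of length $K$ gives up a fraction asymptotic to $\sigma\sqrt{\ln K/K}$, however long the receiver waits. Slotting is therefore suboptimal in order when $T/K\to\infty$. The limit is attained by packets that put almost all of their energy at their two ends. The receiver runs one sub-decoder per decision, needs no side information about the arrivals, and reports the lost packets as collisions.
\end{abstract}

\section{Introduction}
A random access system must cope with noise and with bursty traffic, and it must do so within a limited time. Treating these requirements in one model is a long-standing goal \cite{Gallager,EH}. Most information-theoretic work toward it assumes a common slot structure \cite{Medard,MFT,LE,Polyanskiy,Ngo}. In particular, Minero, Franceschetti and Tse \cite{MFT} determined the optimal throughput of the symmetric slotted Gaussian system to within one bit. The assumption has a classical justification, since on the collision channel slots double the throughput of ALOHA \cite{Abramson,Roberts}.

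Mirhosseini and Luo \cite{ML} argue that coding theory for random access must also cover frame-asynchronous packets. Their receiver examines a chain of overlapping codewords from two users, runs one sub-decoder for every subset of the codewords, and either decodes or reports a collision. They bound the error probability of each sub-decoder, and they suggest mini-slots and temporary user identities for organizing such a system. This leaves open how much traffic an asynchronous system can carry, and how that compares with a slotted one.

There is evidence that asynchrony can help. Csisz\'ar, Farkas and K\'oi \cite{CFK} showed that a deliberate offset can increase the error exponent of two permanently active users. Fengler et al.\ \cite{Fengler} found a gain for linear codes on the two-user unsourced adder channel. Specific asynchronous protocols with iterative receivers are analyzed in \cite{Sandgren,KT}. These are achievability results. We know of no earlier determination of even the order of the optimal gap to capacity for asynchronous transmission with random arrivals.

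This paper determines that gap, with its leading constant, for Poisson arrivals on the Gaussian channel without feedback, in the limit of long codewords and many overlapping packets. The gap is the larger of two terms. One depends on the time $K$ over which a packet may be spread, and the other on the decoding deadline $T$. With a sufficiently long deadline the gap has order $\ln K/K$, which is the square of its order in a slotted system. The converse holds for all codes, including codes that use a global clock to form slots.

The converse rests on an ordering of the chain rule. We add a few extra packets to the traffic and decode them first. In a system that operates near capacity, they must often fail. They use the same encoder as all other packets, so ordinary packets must fail whenever the traffic happens to show a similar surplus. The ordering confines the required surplus to a short interval, which gives the sharp constants. The argument is related to rate splitting \cite{RU} and to the area theorem \cite{AKB}. The direct part uses the maximum decodable subset of Motahari and Khandani \cite{MK}. We bound the probability that a packet lies outside it by comparing a boundary cost with a random walk, in the spirit of Imry and Ma \cite{IM}. The two terms of our result have point-to-point analogues in the exponent of convolutional codes \cite{Viterbi} and in streaming with a fixed delay \cite{LTK}. There the fluctuations come from the noise, while here they come from the traffic.

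\section{System Model and Frame Synchronous Transmission}
Packets arrive on $[0,L]$ as a Poisson process of rate one, each at its own user. There are $N$ channel uses per time unit, and use $n$ occupies $[n/N,(n+1)/N)$. The channel output is
\[
Y_n=\sum_p X_{p,n}+Z_n,
\]
where the sum is over packets and the $Z_n$ are independent standard Gaussian variables. Every codeword has energy at most $Ns$. Thus $s$ is the aggregate signal-to-noise ratio, and the sum capacity is $C=\frac12\ln(1+s)$ nats per channel use.

Each packet carries an independent message $W_p$, uniform on $M$ values. The \emph{load} $\rho$ is defined by $\ln M=\rho NC$. Each packet also has an independent seed, uniform on $[0,1]$, which may select a temporary identity or a codebook. Its codeword is an arbitrary measurable function of its arrival time, seed and message. A user observes neither the channel output nor the other arrivals.

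A packet that arrives at time $t$ may occupy only channel uses contained in $[t,t+K]$. We call $K$ the \emph{span}. It is also the mean number of packets whose transmission windows cover a given instant. The message must be decoded from the outputs received by time $t+T$, where $T\in[K,\infty]$ is the \emph{deadline}. The receiver may be told all arrival times and seeds, although our scheme will not need them.

The \emph{loss probability} $P_e$ is the expected number of packets not correctly decoded by their deadlines, divided by $L$. We define the optimal throughput, as a fraction of $C$, by
\begin{equation}
\eta^*(K,T,\epsilon)=\limsup_{L\to\infty}\ \limsup_{N\to\infty}\ \sup\{\rho(1-P_e):P_e\le\epsilon\},
\label{eta}
\end{equation}
where the supremum is over message sizes, encoders and receivers.

The channel enters the results through the function $\psi(u)=\ln(1+su)/\ln(1+s)$ and the constants
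\begin{equation}
\sigma=1-\psi'(1)=1-\frac{s}{(1+s)\ln(1+s)},\qquad
B=2\psi(\tfrac12)-1=\frac{\ln\cosh C}{C}.
\end{equation}
Both constants lie in $(0,1)$ and tend to one as $s\to\infty$. Throughout the paper, $s_0>0$ is fixed and $s\ge s_0$, so both are bounded away from zero. All asymptotic statements are uniform in such $s$. We write $a\vee b=\max\{a,b\}$.

A scheme is \emph{slotted} with slot length $K$ if the packets that arrive in $[(k-1)K,kK)$ transmit only in $[kK,(k+1)K)$. Let $\eta_{\rm sl}(K,\epsilon)$ be defined as in (\ref{eta}) for such schemes, with no deadline. The following theorem serves as our benchmark.

\begin{theorem}\label{slotted}
Let $K\to\infty$, with $\epsilon\in(0,\frac12]$ and $\ln(1/\epsilon)=o(K)$. Then
\[
1-\eta_{\rm sl}(K,\epsilon)=(1+o(1))\,\sigma\sqrt{\frac{\ln(K\vee\epsilon^{-2})}{K}}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{appC}.
\end{proof}

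\section{Frame Asynchronous Transmission}
We now remove the slot restriction. The loss probability at load $1-\delta$ is governed by the exponent
\begin{equation}
\cE(\delta)=\min\left\{\frac{2BK\delta}{\sigma^2},\ \frac{T\delta^2}{2\sigma^2}\right\}.
\label{exponent}
\end{equation}
The following interpretation is not used in the proofs. An additional packet brings one unit of data, and its energy raises the available information by $\psi'(1)$. Its net demand is therefore $\sigma$. The backlog of undecoded information behaves like a queue with drift $-\delta$, variance $\sigma^2$ per time unit, and buffer size $BK$. The first term of (\ref{exponent}) corresponds to an overflow of the buffer. The second corresponds to a busy period that outlasts the deadline.

\subsection{A Converse for All Codes}

\begin{theorem}\label{converse}
For every $\gamma\in(0,1)$ there are $c,\delta_0>0$, depending only on $\gamma$ and $s_0$, with the following property. Let $0<K\le T\le\infty$, $\epsilon\in(0,\frac12]$ and $0<\delta\le\delta_0$. If $\eta^*(K,T,\epsilon)>1-\delta$, then
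\[
\min\{\epsilon,\delta\}\ge c\,e^{-(1+\gamma)\cE(\delta)}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

It matters that $c$ does not depend on $\delta$. At the optimal load, $\cE(\delta)$ is only of order $\ln(1/\delta)$ when $\epsilon$ is fixed, so a prefactor polynomial in $\delta$ would change the constants in Theorem \ref{main}.

\subsection{Two-Burst Packets and the Choice of Sub-Decoder}\label{scheme}
Fix an integer $m\ge6$ and put $\mu=K/(m+2)$. Mini-slot $k$ is the interval $[k\mu,(k+1)\mu)$. The packets that arrive in mini-slot $i-1$ form \emph{group} $i$. Each of them sends a Gaussian codeword with power $s\pi_j/\mu$ in mini-slot $i+j$, where
\begin{equation}
\pi_j=\pi_*+\frac{m-1}{2m}\,\mathbf 1\{j\in\{0,m\}\}\quad(0\le j\le m),\qquad \pi_*=\frac1{m(m+1)},
\label{profile}
\end{equation}
and $\pi_j=0$ for all other $j$. The weights sum to one, and the transmission ends within $K$ of the arrival. The two bursts make the buffer as large as possible. The weak signal between them couples groups whose indices differ modulo $m$.

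Suppose that mini-slots up to $\ell$ have been received. For a set $A$ of packets from groups $i\le\ell$, define
\begin{equation}
u_k(A)=\frac1\mu\sum_{p\in A}\pi_{k-i(p)},\qquad
G_\ell(A)=\sum_{k\le\ell}\psi(u_k(A))-\frac{\rho|A|}{\mu},
\label{G}
\end{equation}
where $i(p)$ is the group of $p$. The function $G_\ell$ is submodular. As in \cite{MK}, the receiver finds its largest minimizer $S$. It then runs the single sub-decoder that treats $S$ as noise and jointly decodes all other packets. A packet that belongs to $S$ at its deadline is reported as a collision.

\begin{theorem}\label{direct}
For every $\gamma\in(0,1)$ there are $\delta_0,\cE_0>0$, depending only on $\gamma$ and $s_0$, with the following property. If $0<\delta\le\delta_0$ and $\cE(\delta)\ge\cE_0$, then for every $L$ there are schemes with span $K$ and deadline $T$ such that $\rho\to1-\delta$ as $N\to\infty$ and
\[
\limsup_{N\to\infty}P_e\le e^{-(1-\gamma)\cE(\delta)}.
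\]
The receiver is told neither the arrival times nor the seeds. With probability tending to one as $N\to\infty$, every packet is either decoded correctly or reported as a collision.
\end{theorem}
\begin{proof}
See Appendix \ref{appB}, which also completes the description of the scheme.
\end{proof}

\subsection{Optimal Throughput}
Combining the two bounds gives our main result.

\begin{theorem}\label{main}
Let $K\to\infty$. Let $s\ge s_0$, $T\in[K,\infty]$ and $\epsilon\in(0,\frac12]$ vary with $K$ in any way such that $\ln(1/\epsilon)=o(K)$. Then
\begin{equation}
1-\eta^*(K,T,\epsilon)=(1+o(1))\max\left\{\frac{\sigma^2}{2B}\,\frac{\ln(K\vee\epsilon^{-1})}{K},\
\sigma\sqrt{\frac{\ln(T\vee\epsilon^{-2})}{T}}\right\},
\label{law}
\end{equation}
where the second term is zero if $T=\infty$.
\end{theorem}
\begin{proof}
See Appendix \ref{appC}.
\end{proof}

\textit{Remark 1}. Suppose that each packet has a fixed average power $P$, so that $s=KP$ and $\sigma,B\to1$. For fixed $\epsilon$,
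\[
1-\eta^*(K,\infty,\epsilon)\sim\frac{\ln K}{2K},\qquad 1-\eta_{\rm sl}(K,\epsilon)\sim\sqrt{\frac{\ln K}{K}}.
\]

\textit{Remark 2}. The gain in order is paid for with decoding delay. Let $\epsilon$ be fixed. A slotted scheme has worst-case delay $2K$, and at $T=2K$ asynchrony reduces the gap by the factor $\sqrt2$. Further waiting is useless to a slotted receiver. The asynchronous gap keeps decreasing until $T\sim8B^2K^2/(\sigma^2\ln K)$. Equivalently, the smallest span that attains the optimal gap for a deadline $T$ is asymptotic to $\frac{\sigma}{4B}\sqrt{T\ln T}$.

\section{Discussion on Rate Adaptation and Packet Shape}
In \cite{LE,ML} each user selects its own coding option, and in \cite{Medard,MFT} messages are split into layers. Neither freedom improves the leading term of the optimal gap when $s$ is bounded above. To be precise, let the message size depend on the seed and the arrival time, and let each message consist of a bounded number of independent layers. Count every correctly decoded layer in the throughput, keep the energy limit, and impose no loss constraint. Then the gap is still given by (\ref{law}) with $\epsilon=\frac12$. Indeed, Fano's inequality for each layer bounds the throughput by $J+o(1)$, in the notation of Appendix \ref{appA}. By (\ref{cap}), $j\le\psi'(0)$. The argument with the statistic $V_2$ in that appendix therefore applies with $\rho$ replaced by the constant $\psi'(0)$, and it gives the lower bound on $\delta$ in Theorem \ref{converse}.

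The shape of the packet does matter. Suppose that every packet has constant power throughout its window, as in classical unslotted ALOHA. In Case 2 of Lemma \ref{overload}, Jensen's inequality at each instant bounds the expected contribution of one block by
\[
(\tau-K)\psi(1+h)+2K\int_0^1\psi((1+h)v)\,dv+o(1)
\]
as $N\to\infty$. Theorem \ref{converse} then holds for such packets with $B$ replaced by $B_0=2\int_0^1\psi(v)\,dv-1$. Strict concavity gives $B_0<B$. Hence, for fixed $s$ and $T=\infty$, constant-power packets increase the gap by a factor of at least $B/B_0$. This factor tends to $3/2$ as $s\to0$.

\section{Conclusion}
We determined the leading term of the gap to capacity for feedback-free Gaussian random access with Poisson arrivals, as a function of the packet span, the deadline and the loss requirement. Asynchronous packets let the receiver trade delay for throughput, which slotted packets do not. All results let the codeword length tend to infinity first. They make no claim about payloads of fixed size, where fluctuations of the noise and the cost of user identification must also be counted.

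\appendices
\section{Proof of Theorem \ref{converse}}\label{appA}
We repeatedly use that $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi(1)=1$. In particular, $\psi(au)\le a\psi(u)$ for $a\ge1$, the reverse holds for $0\le a\le1$, and
\begin{equation}
\psi(1+v)\le1+(1-\sigma)v\qquad(v\ge-1).
\label{tangent}
\end{equation}

\subsection*{Information per packet}
Fix a scheme. We identify a packet $p$ with its arrival time $t_p$ and its seed. For a finite set $\omega$ of packets, let $Y_\omega$ be the output when only these packets are sent, and let $Y_\omega^x$ be the part received by time $x$. For $p\notin\omega$, define
\[
f(\omega)=\frac{I(W_\omega;Y_\omega)}{NC},\qquad
j(p,\omega)=\frac{I\big(W_p;Y_{\omega\cup\{p\}}^{t_p+T}\big)}{NC}\in[0,\rho].
\]
An additional packet adds an independent signal, so $j(p,\omega)$ is nonincreasing in $\omega$. It does not depend on packets that arrive after $t_p+T$. A known codeword can be subtracted, so the chain rule gives $f(\omega\cup\{p\})-f(\omega)\ge j(p,\omega)$. Therefore, for every ordering $p_1,\dots,p_r$ of $\omega$,
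\begin{equation}
f(\omega)\ge\sum_{i=1}^r j(p_i,\{p_1,\dots,p_{i-1}\}).
\label{chain}
\end{equation}

Let $s\,q_p(x)$ be the mean square, over the message, of the symbol that $p$ sends at time $x$. Then $q_p$ is supported on $[t_p,t_p+K]$ and has integral at most one. Put $q_\omega=\sum_{p\in\omega}q_p$. The messages are independent, so the Gaussian maximum entropy bound gives
\begin{equation}
f(\omega)\le\int_0^{L+K}\psi(q_\omega(x))\,dx.
\label{cap}
\end{equation}

Let $\Pi_a$ be a Poisson process of packets with rate $a$ on $[0,L]$. For increasing concave $\Psi$, Jensen's inequality gives
\begin{equation}
\EE\int_0^{L+K}\Psi(q_{\Pi_a}(x))\,dx\le(L+K)\Psi(a).
\label{jensen}
\end{equation}
Let $p_0$ be an independent packet with a uniform arrival time $t_0\in[0,L]$. The Mecke formula \cite[Theorem 4.1]{LP} states that, for nonnegative measurable $g$,
\begin{equation}
\EE\sum_{p\in\Pi_a}g(p,\Pi_a\setminus\{p\})=aL\,\EE\, g(p_0,\Pi_a).
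\label{mecke}
\end{equation}

Put $J_a=\EE j(p_0,\Pi_a)$, which is nonincreasing in $a$. Write $\Pi=\Pi_1$ and $J=J_1$. Fano's inequality, conditioned on all arrival times and seeds, and (\ref{mecke}) give
\begin{equation}
\rho(1-P_e)\le J+\frac{\ln2}{NC}.
\label{fano}
\end{equation}
Next, split $\Pi$ into two independent processes of rate $\frac12$, and list the first before the second in (\ref{chain}). By monotonicity and (\ref{mecke}), their expected contributions are at least $LJ_{1/2}/2$ and $LJ/2$. Hence (\ref{cap}) and (\ref{jensen}) imply
\begin{equation}
J_{1/2}+J\le2(1+K/L).
\label{half}
\end{equation}

\subsection*{A local overload}
Let $h\in(0,1]$, and let $\Pi'$ be an independent Poisson process of packets with rate $h$. For an interval $I$, let $\Pi'_I$ consist of its packets that arrive in $I$.

\begin{lemma}\label{overload}
Consider either of the following cases:
\begin{enumerate}
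\item $\tau=T<\infty$ and $w=0$;
\item $K\le\tau<\infty$ and $w=(B+2h)K/\tau$.
\end{enumerate}
There is a random interval $I\subseteq[0,L]$ of length at most $\tau$, with $(p_0,I)$ independent of $(\Pi,\Pi')$, such that $J'=\EE j(p_0,\Pi\cup\Pi'_I)$ satisfies
\begin{equation}
J+hJ'\le(1+K/L)\big(\psi(1+h)+w\big).
\label{sprinkle}
\end{equation}
\end{lemma}

\begin{proof}
\textit{Case 1}. Take $I=(t_0,t_0+T]\cap[0,L]$. Apply (\ref{chain}) to $\Pi\cup\Pi'$, listing $\Pi$ first and then $\Pi'$ in order of decreasing arrival time. The packets of $\Pi$ contribute at least $LJ$ in expectation. A packet $p\in\Pi'$ contributes
\[
j\big(p,\Pi\cup\Pi'_{(t_p,L]}\big)=j\big(p,\Pi\cup\Pi'_{(t_p,t_p+T]}\big).
\]
By (\ref{mecke}), these terms have expected sum $hLJ'$. Now use (\ref{cap}) and (\ref{jensen}).

\textit{Case 2}. Cut the time axis into blocks of length $\tau$, with an independent uniform offset. Let $I$ be the block containing $t_0$, intersected with $[0,L]$. Let $\omega_k$ consist of the packets of $\Pi\cup\Pi'$ that arrive in block $k$. Apply (\ref{chain}) to each $\omega_k$, listing the packets of $\Pi$ first. Monotonicity and (\ref{mecke}) give
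\[
\EE\sum_kf(\omega_k)\ge LJ+hLJ'.
\]
Put $q=q_{\Pi\cup\Pi'}$ and fix a time $x$. With probability $1-K/\tau$ over the offset, $[x-K,x]$ lies in one block, and then $\sum_k\psi(q_{\omega_k}(x))=\psi(q(x))$. Otherwise it meets two blocks, and the sum is at most $2\psi(q(x)/2)$. Since $q$ does not depend on the offset, (\ref{cap}) and (\ref{jensen}) give
\[
\EE\sum_kf(\omega_k)\le(L+K)\Psi(1+h),\qquad
\Psi(u)=\Big(1-\frac K\tau\Big)\psi(u)+\frac{2K}{\tau}\psi(u/2).
\]
Finally, $2\psi(\frac{1+h}2)-\psi(1+h)\le(1+h)(1+B)-1\le B+2h$.
\end{proof}

The next lemma is a standard change of measure.

\begin{lemma}\label{tilt}
Let $I$ be as in Lemma \ref{overload}, let $V(p,\omega)\in[0,1]$, and let $\gamma\in(0,1)$. Then
\[
\EE V(p_0,\Pi)\ge\big(\EE V(p_0,\Pi\cup\Pi'_I)\big)^{(1+\gamma)/\gamma}\,e^{-(1+\gamma)\tau h^2/2}.
\]
\end{lemma}

\begin{proof}
Given $(p_0,I)$, the law of $\Pi\cup\Pi'_I$ has density $R=(1+h)^{n}e^{-h|I|}$ with respect to that of $\Pi$, where $n$ counts the arrivals in $I$. Under the law of $\Pi$,
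\[
\EE[R^{1+\gamma}\mid p_0,I]=\exp\Big(|I|\big[(1+h)^{1+\gamma}-1-(1+\gamma)h\big]\Big)\le e^{\gamma(1+\gamma)\tau h^2/2}.
\]
H\"older's inequality and $V\le1$ give $\EE[VR]\le(\EE V)^{\gamma/(1+\gamma)}(\EE R^{1+\gamma})^{1/(1+\gamma)}$. Rearranging proves the lemma.
\end{proof}

\subsection*{Final step}
Assume $\eta^*>1-\delta$, with $\delta$ small in terms of $\gamma$ and $s_0$. By (\ref{eta}) and (\ref{fano}), there is a scheme with
\[
P_e\le\epsilon,\qquad \frac KL\le\frac14,\qquad \frac{\ln2}{NC}\le\frac\epsilon2,\qquad J\ge1-\delta+\frac{3K}{L}.
\]
By (\ref{half}), $J\le5/4$. Thus (\ref{fano}) and (\ref{half}) imply
\begin{equation}
\tfrac12\le J\le\rho\le3,\qquad 1-J/\rho\le2\epsilon,\qquad J_{1/2}-J\le2\delta.
\label{facts}
\end{equation}

In Case 1 of Lemma \ref{overload}, choose $h=(1+\gamma)\delta/\sigma$. In Case 2, choose $h=2(1+\gamma)\delta/\sigma$ and $\tau=(B+2h)K/\delta$, so that $w=\delta$. For small $\delta$ we have $2h\le\gamma B$ and $\tau\ge K$. In both cases $h=(1+\gamma)(w+\delta)/\sigma$ and $\psi(1+h)+w\le3$. Hence (\ref{sprinkle}) and (\ref{tangent}) give
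\[
J'\le1-\sigma+\frac{w+\delta}{h}=1-\frac{\sigma\gamma}{1+\gamma}.
\]
In particular, $J-J'\ge\sigma\gamma/3$ for small $\delta$.

Let $\omega^{1/2}$ be obtained by keeping each packet of $\omega$ independently with probability $\frac12$. Define
\[
V_1(p,\omega)=1-\frac{j(p,\omega)}{\rho},\qquad
V_2(p,\omega)=\frac{\EE[j(p,\omega^{1/2})\mid p,\omega]-j(p,\omega)}{\rho}.
\]
Both take values in $[0,1]$. By (\ref{facts}), $\EE V_1(p_0,\Pi)\le2\epsilon$ and $\EE V_2(p_0,\Pi)\le4\delta$.

Given $(p_0,I)$, the thinned process $(\Pi\cup\Pi'_I)^{1/2}$ is Poisson with rate at most one everywhere. By monotonicity, the mean of $j$ under this process is at least $J$. Since also $\rho\ge J$, we obtain
\[
\EE V_i(p_0,\Pi\cup\Pi'_I)\ge\frac{J-J'}{\rho}\ge\frac{\sigma\gamma}{9},\qquad i=1,2.
\]
Lemma \ref{tilt} now yields
\[
4\min\{\epsilon,\delta\}\ge(\sigma\gamma/9)^{(1+\gamma)/\gamma}e^{-(1+\gamma)\tau h^2/2}.
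\]
In Case 1, $\tau h^2/2=(1+\gamma)^2T\delta^2/(2\sigma^2)$. In Case 2, $\tau h^2/2\le(1+\gamma)^3\,2BK\delta/\sigma^2$. This proves the theorem with $(1+\gamma)^4$ in place of $1+\gamma$, which suffices because $\gamma$ is arbitrary.\hfill$\square$

\section{Proof of Theorem \ref{direct}}\label{appB}
Write $\cE=\cE(\delta)$. A scheme remains admissible when $K$ or $T$ is increased. We may therefore decrease one of them and assume
\begin{equation}
K=\frac{\sigma^2\cE}{2B\delta},\qquad T=\frac{2\sigma^2\cE}{\delta^2}.
\label{balance}
\end{equation}
Fix an integer $m>5/\gamma$ and use the scheme of Section \ref{scheme}, with $\rho=1-\delta$ and $M=\lfloor e^{\rho NC}\rfloor$. Put
\[
\kappa=\frac{B\pi_*}{4m},\qquad b=(m-2)B.
\]
We first let $N\to\infty$. After that, asymptotic notation refers to $\delta\to0$ and $\cE\to\infty$, with constants depending only on $m$ and $s_0$. By (\ref{balance}), $\mu\delta\to\infty$. We may assume that $\delta\le\min\{\kappa,\sigma\}$ and $\mu\ge2/\kappa$.

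\subsection*{Reduction to packet counts}
Reserve the first $\lceil\ln N\rceil$ channel uses of each mini-slot as a header. A packet of group $i$ picks one header position of mini-slot $i$ uniformly, as its temporary identity, and sends amplitude $N^{1/4}$ there. With probability tending to one, the identities within every group are distinct and a threshold at $N^{1/4}/2$ recovers all of them.

Each pair of a group and an identity has an independent Gaussian codebook, with the powers given by (\ref{profile}) multiplied by $1-N^{-1/4}$. A codeword that violates the energy limit is not sent. The energy of a codeword, header included, has mean at most $Ns-sN^{3/4}+\sqrt N$ and variance $O(N)$. A violation therefore has vanishing probability.

The receiver also generates dummy packets with fresh codebooks and adds their signals to the output. It uses them first to continue the Poisson arrivals beyond time $L$. The group sizes $n_i$ are then independent Poisson variables with mean $\mu$. It next fills each group up to at least $\lceil(1-\kappa)\mu\rceil$ packets. Group $i$ now has $\mu z_i$ packets, where
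\[
z_i=\frac{n_i\vee\lceil(1-\kappa)\mu\rceil}{\mu}\ge1-\kappa .
\]
Dummy packets are included in (\ref{G}) and treated like all others.

Fix a group and relabel it as group $0$. Mini-slots up to $\ell=\lfloor T/\mu\rfloor-2$ are received before the deadline of each of its packets. Since $\psi$ is concave, $G_\ell$ is submodular, and so a union of minimizers is a minimizer. The largest minimizer $S$ is thus unique. By symmetry, it is a union of whole groups.

Let $D$ be the complement of $S$ among the packets of groups $i\le\ell$. For every nonempty $A\subseteq D$ we have $G_\ell(S\cup A)>G_\ell(S)$, that is,
\begin{equation}
\mu\sum_{k\le\ell}\big[\psi(u_k(S\cup A))-\psi(u_k(S))\big]>\rho|A|.
\label{mac}
\end{equation}
Let $\imath_A=\ln[p(Y|X_D)/p(Y|X_{D\setminus A})]$, computed under the Gaussian ensemble from the non-header symbols received so far. The sub-decoder looks for the unique message vector satisfying $\imath_A>|A|\ln M+\sqrt N$ for all nonempty $A\subseteq D$.

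For the true vector, $\imath_A/(NC)$ converges in probability to the left side of (\ref{mac}), so this vector passes with probability tending to one. A vector that differs from it exactly on $A$ passes with probability at most $M^{-|A|}e^{-\sqrt N}$. Given the group sizes, the error probability therefore tends to zero. There are finitely many groups, so we may average over their sizes by dominated convergence and then fix good codebooks. This proves the last assertion of the theorem.

It remains to bound the collisions. If a fraction $a$ of the arrival interval of group $0$ lies in $[0,L]$, then the group has $an_0$ real packets on average, given all the $n_i$. Consequently,
\begin{equation}
\limsup_{N\to\infty}P_e\le\max\ \EE\Big[\frac{n_0}{\mu}\mathbf 1\{\text{group $0$ lies in }S\}\Big],
\label{palm}
\end{equation}
where the maximum is over the choice of the group.

\subsection*{The boundary of a set of groups}
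From now on, sets of groups are viewed as sets of integers. We extend $(n_i)$ to an i.i.d.\ sequence indexed by $\mathbb Z$. For finite $A\subset\mathbb Z$ we have $u_k(A)=\sum_{i\in A}\pi_{k-i}z_i$. Define
\[
G(A)=\sum_{k\in\mathbb Z}\psi(u_k(A))-\rho\sum_{i\in A}z_i,\qquad \xi_i=\psi(z_i)-\rho z_i .
\]
Call a nonempty $A$ \emph{connected} if its consecutive elements differ by at most $m$. Different connected components share no mini-slot, so $G$ and $G_\ell$ are additive over components. Let $\bar A$ be the smallest integer interval containing $A$.

\begin{lemma}\label{wall}
If $A$ is finite and connected, then
\[
G(A)-\sum_{i\in\bar A}\xi_i\ge
\begin{cases}
b,&\text{if $A$ meets every residue class modulo $m$},\\
\kappa|\bar A|,&\text{otherwise.}
\end{cases}
\]
\end{lemma}

\begin{proof}
Put $\alpha_k=\sum_{i\in A}\pi_{k-i}\in[0,1]$ and $\Sigma=\sum_k\min\{\alpha_k,1-\alpha_k\}$. For $\alpha\in[0,1]$, the function $z\mapsto\psi(\alpha z)-\alpha\psi(z)$ is nondecreasing. Let $\varphi(\alpha)$ be its value at $z=1-\kappa$. If $\alpha_k>0$, concavity gives
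\[
\psi(u_k(A))\ge\sum_{i\in A}\frac{\pi_{k-i}}{\alpha_k}\,\psi(\alpha_kz_i)\ge\sum_{i\in A}\pi_{k-i}\psi(z_i)+\varphi(\alpha_k).
\]
The function $\varphi$ is concave and vanishes at $0$ and $1$. Also, $2\varphi(\frac12)\ge(1-\kappa)(1+B)-1\ge B-2\kappa$. Thus $\varphi(\alpha)\ge(B-2\kappa)\min\{\alpha,1-\alpha\}$, and summing over $k$ gives
\[
G(A)\ge\sum_{i\in A}\xi_i+(B-2\kappa)\Sigma .
\]

If $k\in\bar A\setminus A$, then connectedness gives $\pi_*\le\alpha_k\le1-\pi_*$. Hence $|\bar A\setminus A|\le\Sigma/\pi_*$. By (\ref{tangent}), $\xi_i\le\delta-(\sigma-\delta)(z_i-1)\le2\kappa$ for every $i$. Therefore
\begin{equation}
G(A)-\sum_{i\in\bar A}\xi_i\ge\Big(B-\frac{4\kappa}{\pi_*}\Big)\Sigma=\Big(1-\frac1m\Big)B\,\Sigma .
\label{perimeter}
\end{equation}

Suppose that $A$ meets every residue class. For each class, let $i$ and $i'$ be its least and greatest elements in $A$. For $k=i$ and for $k=i'+m$, exactly one of $k$ and $k-m$ belongs to $A$, so $\min\{\alpha_k,1-\alpha_k\}\ge(m-1)/(2m)$. These $2m$ values of $k$ are distinct. Hence $\Sigma\ge m-1$, and (\ref{perimeter}) is at least $b$.

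Suppose instead that $A$ misses a class. For every $k\in\bar A$, the set $\{k-m,\dots,k\}$ then meets both $A$ and its complement. Hence $\Sigma\ge\pi_*|\bar A|$, and (\ref{perimeter}) is at least $\kappa|\bar A|$.
\end{proof}

\subsection*{The two causes of a collision}
Let $\mathcal G$ be the event that $z_i\le1+\kappa$ for all $|i|\le\ell$. With empty sums equal to zero, put
\[
H_-=\sup_{a\le1}\Big(-\sum_{i=a}^{0}\xi_i\Big),\qquad H_+=\sup_{a\ge0}\Big(-\sum_{i=1}^{a}\xi_i\Big).
\]
By (\ref{balance}), $\ell=\Theta(1/\delta)$, so we may assume $\ell\ge m+b/\kappa$.

\begin{lemma}\label{causes}
If $\mathcal G$ occurs and $0\in S$, then at least one of the following events occurs:
\[
\mathcal O=\{H_-+H_+\ge b\},\qquad \mathcal D=\Big\{\sum_{i=1}^{\ell-m}\xi_i\le3B+H_-\Big\}.
\]
\end{lemma}

\begin{proof}
Let $A$ be the component of $S$ that contains $0$, and put $F=\{\ell-m+1,\dots,\ell\}$.

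\textit{Case $A\cap F=\emptyset$}. All packets of $A$ have ended by mini-slot $\ell$. Since $S$ is a minimizer,
\[
G(A)=G_\ell(S)-G_\ell(S\setminus A)\le0.
\]
On $\mathcal G$ we have $\xi_i>\psi(z_i)-z_i\ge-\kappa$ for $|i|\le\ell$. If $\kappa|\bar A|<b$, then $\bar A\subseteq[-\ell,\ell]$, and Lemma \ref{wall} would give $G(A)>0$. Thus $\kappa|\bar A|\ge b$, and Lemma \ref{wall} gives $\sum_{i\in\bar A}\xi_i\le-b$. Since $0\in\bar A$, the event $\mathcal O$ occurs.

\textit{Case $A\cap F\ne\emptyset$}. Removing $A\setminus F$ from $S$ cannot decrease $G_\ell$, so $G_\ell(A)\le G_\ell(A\cap F)$. Submodularity then gives $G_\ell(A\cup F)\le G_\ell(F)$. The groups of $A\setminus F$ do not transmit after mini-slot $\ell$, and hence
\begin{equation}
G(A\cup F)\le G(F).
\label{front}
\end{equation}
The set $A\cup F$ is connected and meets every residue class. By Lemma \ref{wall}, the left side of (\ref{front}) is at least $\sum_{i=a}^{\ell}\xi_i+(m-2)B$, where $a=\min A\le0$.

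The groups of $F$ occupy $2m$ mini-slots, and $\sum_ku_k(F)\le m(1+\kappa)$ on $\mathcal G$. By Jensen's inequality,
\[
G(F)-\sum_{i\in F}\xi_i\le2m\,\psi\Big(\frac{1+\kappa}2\Big)-m\,\psi(1-\kappa)\le m(B+3\kappa)\le(m+1)B.
\]
Substituting both bounds into (\ref{front}) gives $\sum_{i=a}^{\ell-m}\xi_i\le3B$. Thus $\mathcal D$ occurs.
\end{proof}

\subsection*{Probability estimates}
We use the standard Chernoff bound for a Poisson variable $n$ with mean $\mu$:
\begin{equation}
\PP[|n/\mu-1|\ge y]\le2e^{-\mu g(y)/3}\quad(y\ge0),\qquad g(y)=\min\{y^2,|y|\}.
\label{poisson}
\end{equation}
For $u\ge\frac12$ we have $|\psi''(u)|\le\psi'(u)/u\le4$. Hence
\begin{equation}
\psi(1+v)\ge1+(1-\sigma)v-2v^2\qquad(v\ge-\tfrac12).
\label{taylor}
\end{equation}

\begin{lemma}\label{mgf}
Uniformly for $0<\vartheta\le2\mu\delta/\sigma^2$,
\[
\ln\EE e^{-\vartheta\xi_0}\le-\vartheta\delta+\frac{\vartheta^2\sigma^2}{2\mu}+o(\mu\delta^2).
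\]
\end{lemma}

\begin{proof}
Put $y=n_0/\mu-1$ and $v=z_0-1$. Either $v=y$, or $y<v\le-\kappa/2$. In both cases $v^2\le y^2$ and $v\le y+2y^2/\kappa$. We claim that
\[
-\xi_0\le-\delta+(\sigma-\delta)y+c_1g(y),\qquad c_1=2+2/\kappa .
\]
For $|y|\le1$ this follows from (\ref{taylor}), which gives $-\xi_0\le-\delta+(\sigma-\delta)v+2v^2$. For $y>1$ it follows from $\psi(z_0)\ge1$.

Integrating (\ref{poisson}) gives $\EE e^{\mu g(y)/6}\le3$. Put
\[
\beta=\frac{6c_1\vartheta}{\mu}=O(\delta),\qquad r=\frac{\vartheta(\sigma-\delta)}{(1-\beta)\mu}=O(\delta).
\]
H\"older's inequality with exponents $1/(1-\beta)$ and $1/\beta$ yields
\[
\ln\EE e^{-\vartheta\xi_0}\le-\vartheta\delta+(1-\beta)\mu(e^r-1-r)+\beta\ln3
=-\vartheta\delta+\frac{\vartheta^2\sigma^2}{2\mu}+O(\mu\delta^3+\delta).
\]
The error term is $o(\mu\delta^2)$, because $\delta\to0$ and $\mu\delta\to\infty$.
\end{proof}

\subsection*{Final step}
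Take $\theta=(1-1/m)\,2\mu\delta/\sigma^2$. By (\ref{balance}),
\[
\theta B\le\cE/m,\qquad (1-5/m)\cE\le\theta b\le\cE.
\]
By Lemma \ref{mgf}, eventually $\EE e^{-\theta\xi_0}\le1$. The maximal inequality for nonnegative supermartingales then gives $\PP[H_\pm\ge v]\le e^{-\theta v}$, as in Kingman's bound \cite{Kingman}. Thus $H_-$ and $H_+$ are independent and are stochastically dominated by exponential variables of rate $\theta$. It follows that
\[
\PP[\mathcal O]\le(1+\theta b)e^{-\theta b}\le(1+\cE)e^{-(1-5/m)\cE},\qquad \EE e^{\theta H_-/2}\le2.
\]
Lemma \ref{mgf} also gives $\ln\EE e^{-\theta\xi_0/2}\le-(1-m^{-2}-o(1))\mu\delta^2/(2\sigma^2)$. Since $(\ell-m)\mu\sim T$, Markov's inequality yields
\[
\PP[\mathcal D]\le2e^{3B\theta/2}\big(\EE e^{-\theta\xi_0/2}\big)^{\ell-m}
\le\exp\Big(-\Big(1-\frac1{m^2}-\frac3{2m}-o(1)\Big)\cE\Big).
\]
By (\ref{poisson}), $\PP[\mathcal G^c]\le2(2\ell+1)e^{-\kappa^2\mu/3}$. This is eventually at most $e^{-2\cE}$, because $\ell=O(1/\delta)$ and $\mu=\Theta(\cE/\delta)$.

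We have $n_0/\mu\le2$ on $\mathcal G$, and $\EE(n_0/\mu)^2\le2$. Hence (\ref{palm}), Lemma \ref{causes} and the Cauchy--Schwarz inequality give
\[
\limsup_{N\to\infty}P_e\le2\PP[\mathcal O]+2\PP[\mathcal D]+\sqrt{2\PP[\mathcal G^c]}\le e^{-(1-5/m-o(1))\cE}.
\]
The bound does not depend on $L$. Since $5/m<\gamma$, the theorem follows.\hfill$\square$

\section{Proofs of Theorems \ref{main} and \ref{slotted}}\label{appC}
\subsection*{Theorem \ref{main}}
Let $\Delta_1,\Delta_2$ be the two terms in (\ref{law}), and let $\Delta$ be their maximum. The assumptions imply $\Delta\to0$. Let $\cE_1,\cE_2$ be the two terms in (\ref{exponent}). If $T=\infty$, ignore the second index. Put $\Lambda(\delta)=\ln(1/\min\{\epsilon,\delta\})$. By definition,
\[
\cE_1(\Delta_1)=\ln(K\vee\epsilon^{-1}),\qquad \cE_2(\Delta_2)=\ln(\sqrt T\vee\epsilon^{-1}).
\]
Moreover,
\[
\ln\frac1{\Delta_1}=\ln K-\ln\cE_1(\Delta_1)+O(1),\qquad
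\ln\frac1{\Delta_2}=\ln\sqrt T-\tfrac12\ln\cE_2(\Delta_2)+O(1).
\]
Hence $\cE_i(\Delta_i)\sim\Lambda(\Delta_i)$. Each $\cE_i$ is increasing and $\Lambda$ is nonincreasing. Therefore $\cE_i(\Delta)\ge(1-o(1))\Lambda(\Delta)$ for both $i$, with asymptotic equality when $\Delta_i=\Delta$. This shows that
\[
\cE(\Delta)\sim\Lambda(\Delta)\to\infty.
\]

Fix $\zeta\in(0,1)$. If $\eta^*>1-(1-\zeta)\Delta$, then Theorem \ref{converse} with $\gamma=\zeta$ and $\delta=(1-\zeta)\Delta$ gives
\[
\Lambda(\Delta)\le\Lambda(\delta)\le(1+\zeta)(1-\zeta)\cE(\Delta)+O(1).
\]
This is false for large $K$. In the other direction, apply Theorem \ref{direct} with $\gamma=\zeta/4$ and $\delta=(1+\zeta)\Delta$. The limiting loss probability is at most
\[
e^{-(1+\zeta/2)\cE(\Delta)}=o(\min\{\epsilon,\Delta\}).
\]
Thus $\eta^*\ge1-(1+\zeta+o(1))\Delta$. Since $\zeta$ is arbitrary, (\ref{law}) follows.\hfill$\square$

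\subsection*{Theorem \ref{slotted}}
A slotted scheme has span $2K$, and its $j(p,\omega)$ depends only on the packets that share a slot with $p$. In particular, it does not depend on packets that arrive after $t_p+K$. Case 1 of Lemma \ref{overload} therefore holds with $\tau=K$ and with the edge term $K/L$ replaced by $2K/L$. Appendix \ref{appA} then proves Theorem \ref{converse} for $\eta_{\rm sl}$, with exponent $K\delta^2/(2\sigma^2)$.

For achievability, let $\delta\to0$ with $K\delta^2\to\infty$. Use load $\rho=1-\delta$ and Gaussian codebooks of power $s/K$. Since $\psi(z)/z$ is decreasing, the argument following (\ref{mac}) decodes all $n$ packets of a slot whenever $\psi(n/K)>\rho n/K$. By (\ref{taylor}), this condition fails only if $n/K\ge1+(1-o(1))\delta/\sigma$. For a typical packet, $n-1$ is Poisson with mean at most $K$. The Chernoff bound therefore gives a loss probability of at most $\exp(-(1-o(1))K\delta^2/(2\sigma^2))$.

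The preceding proof, using only the second index and with $T$ replaced by $K$, completes the argument.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{Gallager} R. G. Gallager, ``A perspective on multiaccess channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, 1985.
\bibitem{EH} A. Ephremides and B. Hajek, ``Information theory and communication networks: An unconsummated union,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, 1998.
\bibitem{Medard} M. M\'edard, J. Huang, A. J. Goldsmith, S. P. Meyn, and T. P. Coleman, ``Capacity of time-slotted ALOHA packetized multiple-access systems over the AWGN channel,'' \emph{IEEE Trans. Wireless Commun.}, vol. 3, 2004.
\bibitem{MFT} P. Minero, M. Franceschetti, and D. N. C. Tse, ``Random access: An information-theoretic perspective,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{LE} J. Luo and A. Ephremides, ``A new approach to random access: Reliable communication and reliable collision detection,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
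\bibitem{Polyanskiy} Y. Polyanskiy, ``A perspective on massive random-access,'' in \emph{Proc. IEEE ISIT}, 2017.
\bibitem{Ngo} K.-H. Ngo, A. Lancho, G. Durisi, and A. Graell i Amat, ``Unsourced multiple access with random user activity,'' arXiv:2202.06365.
\bibitem{Abramson} N. Abramson, ``The ALOHA system: Another alternative for computer communications,'' in \emph{Proc. AFIPS Fall Joint Computer Conf.}, 1970.
\bibitem{Roberts} L. G. Roberts, ``ALOHA packet system with and without slots and capture,'' \emph{Comput. Commun. Rev.}, vol. 5, 1975.
\bibitem{ML} N. Mirhosseini and J. Luo, ``Unified error analysis for synchronous and asynchronous two-user random access,'' arXiv:2511.17718.
\bibitem{CFK} I. Csisz\'ar, L. Farkas, and T. K\'oi, ``Error exponents for asynchronous multiple access channels. Controlled asynchronism may outperform synchronism,'' arXiv:1907.05139.
\bibitem{Fengler} A. Fengler, A. Lancho, K. Narayanan, and Y. Polyanskiy, ``On the advantages of asynchrony in the unsourced MAC,'' arXiv:2305.06985.
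\bibitem{Sandgren} E. Sandgren, A. Graell i Amat, and F. Br\"annstr\"om, ``On frame asynchronous coded slotted ALOHA: Asymptotic, finite length, and delay analysis,'' arXiv:1606.03242.
\bibitem{KT} A. Karami and D. Trukhachev, ``An approach to asynchronous unsourced random access,'' arXiv:2609.00236.
\bibitem{RU} B. Rimoldi and R. Urbanke, ``A rate-splitting approach to the Gaussian multiple-access channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.
\bibitem{AKB} A. Ashikhmin, G. Kramer, and S. ten Brink, ``Extrinsic information transfer functions: Model and erasure channel properties,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, 2004.
\bibitem{MK} A. S. Motahari and A. K. Khandani, ``To decode the interference or to consider it as noise,'' arXiv:0711.3176.
\bibitem{IM} Y. Imry and S.-K. Ma, ``Random-field instability of the ordered state of continuous symmetry,'' \emph{Phys. Rev. Lett.}, vol. 35, 1975.
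\bibitem{Viterbi} A. J. Viterbi, ``Error bounds for convolutional codes and an asymptotically optimum decoding algorithm,'' \emph{IEEE Trans. Inf. Theory}, vol. 13, 1967.
\bibitem{LTK} S.-H. Lee, V. Y. F. Tan, and A. Khisti, ``Streaming data transmission in the moderate deviations and central limit regimes,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}. Cambridge Univ. Press, 2017.
\bibitem{Kingman} J. F. C. Kingman, ``Inequalities in the theory of queues,'' \emph{J. Roy. Statist. Soc. B}, vol. 32, 1970.
\end{thebibliography}
\end{document}
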